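# Levitin-Polyak Well-Posedness for Vector Equilibrium Problems under a Palais-Smale Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider vector equilibrium problems on closed convex sets, with a bifunction that is uniformly continuous on bounded sets and satisfies a Palais-Smale condition. Both requirements hold for every continuous bifunction in finite dimensions. For monotone cone-convex bifunctions on a reflexive Banach space, we prove that Levitin-Polyak well-posedness is equivalent to nonemptiness and boundedness of the solution set, and we show that this equivalence fails in every nonreflexive Banach space. In reflexive spaces it persists when convexity is replaced by a uniform form of semistrict quasiconvexity together with weak lower semicontinuity, although linear scalarization then breaks down. For monotone cone-convex bifunctions we also extend Wang's scalarization criterion to all normed spaces.

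**Keywords:** Vector equilibrium problems; Levitin-Polyak well-posedness; Palais-Smale condition; Quasiconvexity; Reflexivity

## 1 Introduction and preliminaries

Levitin and Polyak [9] asked that minimizing sequences converge even when they are only asymptotically feasible. Li and Li [10] and Peng, Wang and Zhao [11] carried this notion over to vector equilibrium problems. For monotone cone-convex problems in finite dimensions, Wang [12] gave two sufficient conditions. The first combines coercivity, differentiability and an interiority assumption. The second asks that every linearly scalarized problem have a nonempty compact solution set.

More is known for optimization. Deng [4] related well-posedness of convex vector problems to that of scalar ones, and the quasiconvex case was studied in [3]. For convex set-valued problems in finite dimensions, Huang and Yao [7] characterized nonemptiness and compactness of the weakly efficient set by scalarization and by well-posedness. For vector equilibrium problems and vector variational inequalities, nonemptiness and boundedness of the exact solution set have been studied through recession cones and scalarization [1, 6, 13].

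We replace both of Wang's conditions by one that is also necessary. For convex data in finite dimensions, this is the equilibrium counterpart of [7]. To the best of our knowledge, the following are new: the removal of convexity (Theorem 2.1), the passage to infinite dimensions with no assumption on the asymptotic shape of the feasible set (Theorems 2.1 and 2.2), and the necessity of reflexivity (Theorem 2.3).

Let $X$ and $Y$ be real normed spaces, $X_1\subseteq X$ a closed convex set, $K\subseteq Y$ a closed set and $g:X_1\to Y$ a continuous mapping. We assume that
$$X_0=\{x\in X_1: g(x)\in K\}$$
is nonempty and convex. Let $Z\neq\{0\}$ be a Hausdorff topological vector space, $C\subset Z$ a pointed closed convex cone, and $e\in\operatorname{int}C$. Given $h:X_1\times X_1\to Z$ with $h(x,x)=0$, the problem is

$$\text{(VEP)}\qquad \text{find }\bar x\in X_0\text{ with } h(\bar x,y)\notin-\operatorname{int}C\ \text{ for all } y\in X_0 .$$

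Its solution set is $\bar X$. We write $d_A$ for the distance to a set $A$, and $A_L=\{x\in X_0:\|x\|\le L\}$.

The set $C^{*0}=\{\lambda\in Z^*:\lambda\ge0\text{ on }C,\ \lambda(e)=1\}$ is convex and weak\*-compact. Put
$$m(z)=\min_{\lambda\in C^{*0}}\lambda(z),\qquad |z|=\max_{\lambda\in C^{*0}}|\lambda(z)|.$$
Then $m(z)\ge t$ if and only if $z\in te+C$, and $m(z)>t$ if and only if $z\in te+\operatorname{int}C$. Moreover $|\cdot|$ is a continuous norm, and $|m(z)-m(z')|\le|z-z'|$.

**Standing assumption.** The mapping $h$ is uniformly continuous, with respect to $|\cdot|$, on bounded subsets of $X_1\times X_1$.

Since $X_1$ is convex, $h$ is then bounded on bounded sets. If $\dim X<\infty$, every continuous $h$ satisfies the assumption. Define
$$a(x,y)=m(-h(x,y)),\qquad b(x,y)=m(h(x,y)),\qquad \gamma_L(x)=\sup\big(\{0\}\cup\{a(x,y):y\in A_L\}\big).$$
Each $\gamma_L$ is uniformly continuous on bounded sets. A point $x\in X_0$ solves (VEP) if and only if $\gamma_L(x)=0$ for all $L$.

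**Definition 1.1** ([12]). A sequence $\{x_n\}\subseteq X_1$ is *Levitin-Polyak (LP) approximating* if $d_{X_0}(x_n)\to0$ and, for some $0\le\epsilon_n\to0$,
$$h(x_n,y)+\epsilon_ne\notin-\operatorname{int}C\quad\text{for all }y\in X_0. \tag{1}$$
(VEP) is *LP well-posed* if $\bar X\ne\emptyset$ and each such sequence has a subsequence converging in norm to a point of $\bar X$. Replacing $d_{X_0}(x_n)$ by $d_K(g(x_n))$ gives *generalized LP well-posedness*.

**Definition 1.2.**

(i) A *residual* is a convex function $\rho:X_1\to[0,\infty)$ that vanishes on $X_0$ and is such that $d_{X_0}(x_n)\to0$ whenever $\{x_n\}$ is bounded and $\rho(x_n)\to0$.

(ii) A sequence $\{x_n\}\subseteq X_1$ is *$\rho$-approximating* if $\rho(x_n)\to0$ and $\gamma_L(x_n)\to0$ for every $L$. (VEP) is *$\rho$-well-posed* if $\bar X\neq\emptyset$ and each such sequence has a subsequence converging to a point of $\bar X$.

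(iii) The *Palais-Smale condition* (PS) holds if every bounded sequence in $X_0$ with $\gamma_L(x_n)\to0$ for all $L$ has a convergent subsequence.

Condition (PS) is automatic if $\dim X<\infty$. We shall use three simple facts.

- **(F1)** The function $d_{X_0}$ is a residual, and (1) implies $\gamma_L(x_n)\le\epsilon_n$. So $d_{X_0}$-well-posedness implies LP well-posedness.
- **(F2)** Each of the above kinds of well-posedness makes $\bar X$ nonempty and compact, and $\rho$-well-posedness implies (PS).
- **(F3)** Under (PS), every *bounded* $\rho$-approximating sequence has a subsequence converging to a solution. Indeed, choose $x_n'\in X_0$ with $\|x_n'-x_n\|\to0$. Then $\gamma_L(x_n')\to0$ for all $L$, so (PS) applies, and every $\gamma_L$ vanishes at the limit.

**Definition 1.3.**

(i) $h$ is *$C$-monotone* if $h(x,y)+h(y,x)\in-C$ for all $x,y\in X_1$. It is *gauge-monotone* if there is a continuous strictly increasing $\kappa:\mathbb R\to\mathbb R$ with $\kappa(0)=0$ and
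$$a(x,y)\ge\kappa(b(y,x))\quad\text{for all }x,y\in X_1. \tag{2}$$

(ii) $h$ is *$C$-convex* if $\lambda h(x,\cdot)$ is convex on $X_1$ for all $x\in X_1$ and $\lambda\in C^{*0}$.

(iii) Let $\Lambda\subseteq C^{*0}$ be a *generating set*, that is, a weak\*-closed set with $C=\{z:\lambda(z)\ge0\ \forall\lambda\in\Lambda\}$. We call $h$ *$\Lambda$-quasiconvex* if $\lambda h(u,\cdot)$ is quasiconvex on $X_1$ for all $u\in X_0$ and $\lambda\in\Lambda$. We call it *semistrictly $\Lambda$-quasiconvex* if, in addition, each of these functions $\varphi$ satisfies $\varphi(sy+(1-s)w)<\max\{\varphi(y),\varphi(w)\}$ whenever $\varphi(y)\ne\varphi(w)$ and $0<s<1$.

(iv) $h$ satisfies *condition* (U) for $\Lambda$ if for all $L,\delta,\sigma>0$ there is $\eta=\eta(L,\delta,\sigma)>0$ such that, for $\lambda\in\Lambda$, $y,w\in A_L$, $\sigma\le s\le1$ and $u=sy+(1-s)w$,
$$\lambda h(u,y)\le-\delta\ \Longrightarrow\ \lambda h(u,w)\ge\eta .$$

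For any generating set we have $m(z)=\min_{\lambda\in\Lambda}\lambda(z)$. If $C=\mathbb R^k_+$ and $e=(1,\dots,1)$, the coordinate functionals form a generating set, and (iii) and (iv) are then conditions on the components of $h$.

A $C$-monotone mapping is gauge-monotone with $\kappa(t)=t$. A $C$-convex mapping is semistrictly $\Lambda$-quasiconvex. It also satisfies (U) with $\eta=\sigma\delta$, because $0\le s\lambda h(u,y)+(1-s)\lambda h(u,w)$.

## 2 Main results

Weighted sums do not preserve quasiconvexity, so the first theorem is proved by a fixed point argument instead of scalarization.

**Theorem 2.1.** Let $X$ be a reflexive Banach space, $\Lambda$ a generating set and $\rho$ a residual. Suppose that $h$ is gauge-monotone and $\Lambda$-quasiconvex, and that it satisfies (U). Suppose also that

(W) $b(y,\cdot)$ is weakly lower semicontinuous on $A_L$ for all $y\in X_0$ and all $L$.

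Then (VEP) is $\rho$-well-posed if and only if (PS) holds and $\bar X$ is nonempty and bounded. In particular, under (PS), (VEP) is LP well-posed if and only if $\bar X$ is nonempty and bounded. Hypothesis (W) is superfluous if $X$ or $Z$ is finite dimensional.

**Proof.** If $\dim X<\infty$, (W) follows from continuity. If $\dim Z<\infty$, then $\Lambda$ is norm compact. Hence on $A_L$ the function $b(y,\cdot)$ is a uniform limit of minima of finitely many functions $\lambda h(y,\cdot)$ with $\lambda\in\Lambda$. These are continuous and quasiconvex, hence weakly lower semicontinuous, and (W) follows.

Assume now that (PS) holds and that $\bar X$ is nonempty and bounded. By (F1)–(F3), it suffices to exclude a $\rho$-approximating sequence with $\|x_n\|\to\infty$. Suppose that there is one. Fix $\bar x\in\bar X$ and $r>0$ with $\bar X\subseteq\{\|x\|<r\}$, and put $R=r+3$.

*Step 1. There are $L\ge R+1$ and $\delta>0$ such that for every $u\in A_R$ with $\|u\|\ge r$, some $y\in A_L$ satisfies $b(y,u)>\delta$.*

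First, there are $L\ge R+1$ and $\delta_0>0$ with $\gamma_L(u)>2\delta_0$ for all such $u$. Otherwise we could choose such points $u_k$ with $\gamma_k(u_k)\le1/k$, and (F3) would give a solution of norm at least $r$.

By uniform continuity, there is $t\in(0,1)$ with
$$|h(tv+(1-t)u,v)-h(u,v)|\le\delta_0\quad\text{for all }u,v\in A_L .$$
Given $u$, take $v\in A_L$ with $a(u,v)>2\delta_0$, and put $y=tv+(1-t)u$. Then $\lambda h(y,v)\le-\delta_0$ for every $\lambda\in\Lambda$. By (U), $b(y,u)\ge\eta(L,\delta_0,t)$. So we may take $\delta=\eta(L,\delta_0,t)/2$.

We now fix
$$\sigma=\frac1{24L},\qquad \eta=\eta(L,\kappa(\delta),\sigma),\qquad \theta>0\ \text{ with }\ \kappa(-\theta)>-\eta .$$
For $u\in A_R$ and $\|x\|\ge3R$, write $\nu(u,x)=(x-u)/\|x-u\|$. The point $u+\nu(u,x)$ lies on the segment $[u,x]$.

*Step 2. There is $x'\in X_0$ with $\|x'\|\ge3R$ and*
$$b(u,u+\nu(u,x'))<\eta\quad\text{for all }u\in A_R. \tag{3}$$

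For large $n$ we have $\|x_n\|\ge 3R$ and $\gamma_L(x_n)<\kappa(\eta/2)$. By (2), for each $u\in A_R$ some $\lambda\in\Lambda$ satisfies $\lambda h(u,x_n)<\eta/2$. Quasiconvexity and $h(u,u)=0$ give
$$b(u,u+\nu(u,x_n))<\eta/2\quad\text{for all }u\in A_R. \tag{4}$$
Choose $\beta>0$ such that $|h(u,w)-h(u,w')|\le\eta/2$ whenever $u,w,w'\in X_1$ have norm at most $R+1$ and $\|w-w'\|\le\beta$. Put
$$T=\max\{5R,\,8R/\beta\},\qquad p_n=\bar x+T\nu(\bar x,x_n).$$
For large $n$ we have $\|x_n-\bar x\|\ge T$, so $p_n\in[\bar x,x_n]$ and $\rho(p_n)\le\rho(x_n)\to0$. As $\{p_n\}$ is bounded, $d_{X_0}(p_n)\to0$. Fix a large $n$ and $x'\in X_0$ with $\|x'-p_n\|\le1$. Then $\|x'\|\ge3R$.

For $u\in A_R$, each of the vectors $x'-u$ and $x_n-u$ is within $2R$ of a vector $T'\nu(\bar x,x_n)$ with $T'\ge T$. By the inequality
$$\Big\|\frac p{\|p\|}-\frac q{\|q\|}\Big\|\le\frac{2\|p-q\|}{\|q\|},$$
both $\nu(u,x')$ and $\nu(u,x_n)$ are within $4R/T\le\beta/2$ of $\nu(\bar x,x_n)$. Thus (4) implies (3).

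*Step 3. A fixed point.* Take $f\in X^*$ with $\|f\|=1$ and $f(x')=\|x'\|$. To each $v\in A_R$ we attach a point $y_v\in A_L$ and a set $V_v$ containing $v$, of one of two kinds.

- First kind: if $\|v\|\ge r$, let $y_v$ be given by Step 1, and $V_v=\{u\in A_R: b(y_v,u)>\delta\}$.
- Second kind: if $\|v\|<r$, let $y_v=v$, and $V_v=\{u\in A_R: b(v,u)>-\theta,\ f(v-u)>-1/8\}$.

By (W), these sets are weakly open in the weakly compact set $A_R$. Take a finite subcover $V_1,\dots,V_N$, with attached points $y_1,\dots,y_N$. Let
$$P=\operatorname{conv}\{\bar x,x',y_1,\dots,y_N\}\subseteq X_0 .$$
Let $\{\varphi_j\}$ be a continuous partition of unity on $P\cap A_R$, with $\varphi_j=0$ outside $V_j$. Put
$$q(u)=\sum_j\varphi_j(u)y_j,\qquad \tau(u)=\max\{-1,\min\{1,\,r+2-\|u\|\}\}.$$
Define $\Phi:P\to P$ by $\Phi(u)=\bar x$ for $\|u\|\ge R$, and by
$$\Phi(u)=\tau(u)^+x'+\tau(u)^-\bar x+(1-|\tau(u)|)\,q(u)\quad\text{for }\|u\|\le R,$$
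where $t^\pm=\max\{\pm t,0\}$. The two formulas agree when $\|u\|=R$, so $\Phi$ is continuous. By Brouwer's theorem it has a fixed point $u$.

If $\|u\|\le r+1$ then $u=x'$, and if $\|u\|\ge R$ then $u=\bar x$. Both are impossible. Hence
$$r+1<\|u\|<R,\qquad u\in[p,q(u)]\ \text{ for some }p\in\{\bar x,x'\}.$$

*Step 4. The contradiction.* Put $w=\bar x$ if $p=\bar x$, and $w=u+\nu(u,x')$ if $p=x'$. In both cases $w\in A_L$ and $w-u$ is a positive multiple of $p-u$, so $u\in[w,q(u)]$. Also $b(u,w)<\eta$. For $p=x'$ this is (3), and for $p=\bar x$ it follows from $\kappa(b(u,\bar x))\le a(\bar x,u)\le0$. Choose $\lambda\in\Lambda$ with $\lambda h(u,w)<\eta$.

Grouping the terms of $q(u)$, we can write
$$u=s_0w+s_1y'+s_2y'',\qquad s_i\ge0,\quad s_0+s_1+s_2=1. \tag{5}$$
Here $y'$ is a convex combination of points $y_j$ of the first kind with $u\in V_j$, and $y''$ is such a combination of points of the second kind. Terms with zero coefficient are omitted.

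By (2), $\lambda h(u,y_j)\le-\kappa(\delta)$ for those of the first kind, and $\lambda h(u,y_j)\le-\kappa(-\theta)<\eta$ for those of the second kind. By quasiconvexity, $\lambda h(u,y')\le-\kappa(\delta)$, while $\lambda h(u,\cdot)<\eta$ on $[w,y'']$. Since $u=s_1y'+(1-s_1)\tilde w$ for some $\tilde w\in[w,y'']$, condition (U) forces $s_1<\sigma$.

If $p=\bar x$, then (5) gives $\|u\|\le r+\sigma L<r+1$, a contradiction.

If $p=x'$, put $\nu=\nu(u,x')$. Then (5) reads
$$s_0\nu+s_1(y'-u)+s_2(y''-u)=0. \tag{6}$$
We have $f(\nu)\ge(\|x'\|-R)/(\|x'\|+R)\ge1/2$, $\ \|y'-u\|\le2L$ and $f(y''-u)>-1/8$. Applying $f$ to (6) yields $s_0\le4L\sigma+1/4$. Since $\|y''-u\|\ge1$, taking norms in (6) yields $s_2\le s_0+2L\sigma$. Therefore
$$1=s_0+s_1+s_2\le\tfrac12+11L\sigma<1,$$
again a contradiction. □

**Corollary 2.1.** Let $X$ be finite dimensional. Let $h$ be continuous, gauge-monotone and semistrictly $\Lambda$-quasiconvex for some generating set $\Lambda$. Then (VEP) is LP well-posed if and only if $\bar X$ is nonempty and bounded. In that case it is $\rho$-well-posed for every residual $\rho$.

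**Proof.** Only (U) has to be checked. Suppose it fails for some $L,\delta,\sigma$. Then there are $\lambda_n\in\Lambda$, $y_n,w_n\in A_L$ and $s_n\in[\sigma,1]$ such that $u_n=s_ny_n+(1-s_n)w_n$ satisfies
$$\lambda_nh(u_n,y_n)\le-\delta,\qquad \lambda_nh(u_n,w_n)<1/n .$$
We may assume $(u_n,y_n,w_n,s_n)\to(u,y,w,s)$. Let $\lambda\in\Lambda$ be a weak\* cluster point of $\{\lambda_n\}$. Since $|\lambda_n(z)|\le|z|$, we obtain $\lambda h(u,y)\le-\delta$ and $\lambda h(u,w)\le0$. In particular $u\ne y$, so $0<s<1$.

If the two values are equal, quasiconvexity gives $\lambda h(u,u)<0$. If they differ, semistrictness gives the same inequality. This contradicts $h(u,u)=0$. □

For convex data, (W) is not needed for any $Z$, and the scalarization criterion does not need reflexivity.

**Assumption 2.1.** The mapping $h$ is $C$-monotone and $C$-convex, and (PS) holds.

For $\lambda\in C^{*0}$, let $\bar X_\lambda$ be the solution set of
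$$(EP_\lambda)\qquad\text{find }\bar x\in X_0\text{ with }\lambda h(\bar x,y)\ge0\ \text{ for all }y\in X_0 .$$
Suppose that $A\subseteq X_0$ is nonempty and convex and that $a(x,\cdot)\le\epsilon$ on $A$. By $C$-convexity, the open set $h(x,A)+\epsilon e+\operatorname{int}C$ is convex, and it does not contain $0$. Separation gives $\lambda\in C^{*0}$ with
$$\lambda h(x,y)\ge-\epsilon\quad\text{for all }y\in A. \tag{7}$$
In particular $\bar X=\bigcup_\lambda\bar X_\lambda$.

For $A_L\ne\emptyset$, put
$$\mu_L(\lambda,x)=\sup_{y\in A_L}\lambda h(y,x).$$
This function of $x\in X_1$ is convex and is nonnegative on $A_L$. By monotonicity it is nonpositive on $\bar X_\lambda$. The next lemma is a quantitative form of Minty's classical argument.

**Lemma 2.1.** Let Assumption 2.1 hold. Let $u_n\in A_{L-1}$ and $\lambda_n\in C^{*0}$ satisfy $\mu_L(\lambda_n,u_n)\to0$. Then a subsequence of $\{u_n\}$ converges to a point of $\bar X_\lambda$, where $\lambda$ is a weak\* cluster point of $\{\lambda_n\}$.

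**Proof.** Let $\omega$ be a modulus of continuity of $h$ on $A_L\times A_L$. Take $y\in X_0$ with $\|y-u_n\|\le1$, take $t\in(0,1]$, and put $y_t=(1-t)u_n+ty\in A_L$. Then
$$0\le(1-t)\lambda_nh(y_t,u_n)+t\lambda_nh(y_t,y)\le\mu_L(\lambda_n,u_n)+t\big(\lambda_nh(u_n,y)+\omega(t)\big).$$
So $\lambda_nh(u_n,y)\ge-\epsilon_n$, where
$$\epsilon_n=\inf_{0<t\le1}\big(\mu_L(\lambda_n,u_n)/t+\omega(t)\big)\to0 .$$
Convexity along rays from $u_n$ extends this to
$$\lambda_nh(u_n,y)\ge-\epsilon_n\max\{1,\|y-u_n\|\}\quad\text{for all }y\in X_0. \tag{8}$$
Hence $\gamma_{L'}(u_n)\to0$ for every $L'$. By (PS), a subsequence converges to some $u\in X_0$. Let $\lambda$ be a weak\* cluster point of the corresponding weights. Then (8) gives $\lambda h(u,y)\ge0$ for all $y\in X_0$. □

The idea of exploiting the connectedness of $C^{*0}$, used next, appears for vector variational inequalities in [6].

**Lemma 2.2.** Let Assumption 2.1 hold. Let $V\subseteq C^{*0}$ be convex and weak\*-closed, and let $U=\{x:\|x\|<R\}$. Suppose that no $\bar X_\lambda$ with $\lambda\in V$ meets the sphere $\|x\|=R$, and that $\bar X_{\lambda_0}\cap U\ne\emptyset$ for some $\lambda_0\in V$. Suppose also that either $X$ is reflexive or $\bar X_\lambda\neq\emptyset$ for all $\lambda\in V$. Then $\emptyset\ne\bar X_\lambda\subseteq U$ for all $\lambda\in V$.

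**Proof.** Put $L=R+1$. By Lemma 2.1, there is $\delta>0$ such that $\mu_L(\lambda,u)>\delta$ whenever $\lambda\in V$, $u\in X_0$ and $\|u\|=R$. For $\lambda\in V$, consider
$$\bar X_\lambda\ \subseteq\ N_\lambda=\{x\in X_0:\mu_L(\lambda,x)\le0\}\ \subseteq\ D_\lambda=\{x\in X_0:\mu_L(\lambda,x)\le\delta\}.$$
The convex set $D_\lambda$ misses the sphere, so it lies in $U$ as soon as it meets $U$. Lemma 2.1, applied to constant sequences, gives $N_\lambda\cap U\subseteq\bar X_\lambda$.

Each $N_\lambda$ is nonempty. This needs proof only in the reflexive case, where we follow the standard argument (cf. [2]). The sets $G(y)=\{x\in A_L:\lambda h(y,x)\le0\}$, $y\in A_L$, are weakly compact. For a convex combination $x=\sum_j t_jy_j$ of points of $A_L$,
$$\sum_jt_j\lambda h(y_j,x)\le\sum_{j,k}t_jt_k\lambda h(y_j,y_k)\le0,$$
so $x\in\bigcup_jG(y_j)$. By Ky Fan's lemma [5], compact sets with this covering property have a common point. That point lies in $N_\lambda$.

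Let $M$ bound $|h|$ on $A_L\times A_L$, and choose a positive integer $N\ge2M/\delta$. Given $\lambda\in V$, put $\lambda_j=\lambda_0+\frac jN(\lambda-\lambda_0)$. We have $D_{\lambda_0}\subseteq U$. Suppose that $j<N$ and $D_{\lambda_j}\subseteq U$, and take $v\in N_{\lambda_j}$. Then $v\in U$ and $\mu_L(\lambda_{j+1},v)\le2M/N\le\delta$. Hence $D_{\lambda_{j+1}}\subseteq U$. By induction $D_\lambda\subseteq U$, and so $\bar X_\lambda=N_\lambda$ is a nonempty subset of $U$. □

**Theorem 2.2.** Let $X$ be a normed space and let Assumption 2.1 hold. Consider the following statements.

(i) $\bar X_\lambda$ is nonempty and bounded for every $\lambda\in C^{*0}$.

(ii) $\bar X\ne\emptyset$, and for every residual $\rho$ there are $c,L>0$ with
$$\|x\|\le c\,\big(1+\rho(x)+\gamma_L(x)\big)\quad\text{for all }x\in X_1 .$$

(iii) (VEP) is $\rho$-well-posed for every residual $\rho$.

(iv) (VEP) is LP well-posed.

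(v) $\bar X$ is nonempty and bounded.

Then (i)⇒(ii)⇒(iii)⇒(iv)⇒(v). If $X$ is reflexive, all five are equivalent.

**Proof.** The implications (ii)⇒(iii)⇒(iv)⇒(v) follow from (F3), (F1) and (F2), respectively. If $X$ is reflexive, (v)⇒(i) is Lemma 2.2 with $V=C^{*0}$ and $R$ large. It remains to prove (i)⇒(ii).

We first show that $\bar X$ is bounded. Fix $\lambda_0\in C^{*0}$ and $R$ with $\bar X_{\lambda_0}\subseteq\{\|x\|<R\}$. By (F3), the set $\Sigma=\{u\in\bar X:\|u\|=R\}$ is compact. For each $y$, the function $(\lambda,u)\mapsto\lambda h(u,y)$ is continuous on $C^{*0}\times\Sigma$. Hence
$$\{(\lambda,u)\in C^{*0}\times\Sigma: u\in\bar X_\lambda\}$$
is compact. Its projection to $C^{*0}$ is weak\*-compact and omits $\lambda_0$, so it is disjoint from some closed convex neighbourhood $V$ of $\lambda_0$ in $C^{*0}$. By Lemma 2.2, $\bigcup_{\lambda\in V}\bar X_\lambda$ is bounded. Finitely many such neighbourhoods cover $C^{*0}$, so $\bar X$ is bounded.

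Now take $R$ with $\bar X\subseteq\{\|x\|<R\}$, and put $L=R+2$. If the estimate in (ii) fails for this $L$ and every $c$, there are $x_n\in X_1$ with
$$\|x_n\|>n\big(1+\rho(x_n)+\gamma_L(x_n)\big).$$
By (7) and monotonicity, there are $\lambda_n\in C^{*0}$ with $\mu_L(\lambda_n,x_n)\le\gamma_L(x_n)$. Choose $v_n\in\bar X_{\lambda_n}$. For $n>R$, choose $t_n\in(0,1)$ so that $u_n=v_n+t_n(x_n-v_n)$ has norm $R$. Then $t_n\le2R/(\|x_n\|-R)$, and convexity gives
$$\rho(u_n)\le t_n\rho(x_n)\to0,\qquad \mu_L(\lambda_n,u_n)\le t_n\gamma_L(x_n)\to0 .$$
Thus there are $u_n'\in X_0$ with $\|u_n'-u_n\|\to0$. Eventually $u_n'\in A_{L-1}$, and $\mu_L(\lambda_n,u_n')\to0$ by uniform continuity. Lemma 2.1 produces a solution of norm $R$, which is impossible. □

**Corollary 2.2.** Let $K$ be a closed convex cone and let $g$ be $K$-concave, that is,
$$g(tx+(1-t)x')\in tg(x)+(1-t)g(x')+K\qquad(x,x'\in X_1,\ 0\le t\le1).$$
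Suppose that $\dim X<\infty$, or that $g(\hat x)\in\operatorname{int}K$ for some $\hat x\in X_1$. Then Theorem 2.1, Corollary 2.1 and Theorem 2.2 remain true with "generalized LP well-posed" in place of "LP well-posed".

**Proof.** It suffices to show that $\rho=d_K\circ g$ is a residual. It is convex, because $d_K$ is convex and $d_K(y+k)\le d_K(y)$ for $k\in K$. If $\dim X<\infty$, every cluster point of a bounded sequence with $\rho(x_n)\to0$ lies in $X_0$, so $d_{X_0}(x_n)\to0$.

In the other case we use the usual Slater estimate. Let $K$ contain the closed ball of radius $\alpha>0$ about $g(\hat x)$. If $\rho(x)<\epsilon$, write $g(x)=k+v$ with $k\in K$ and $\|v\|<\epsilon$. For $t=\epsilon/(\alpha+\epsilon)$,
$$g((1-t)x+t\hat x)\in(1-t)k+t\big(g(\hat x)+\tfrac\alpha\epsilon v\big)+K\subseteq K .$$
Hence $d_{X_0}(x)\le\epsilon\|x-\hat x\|/\alpha$. □

The last theorem shows that, under Assumption 2.1, the implication (v)⇒(iv) characterizes reflexive spaces among Banach spaces. The construction combines a theorem of James with Wald's game in which the player naming the larger integer wins.

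**Theorem 2.3.** Let $X$ be a nonreflexive Banach space, $Z=\mathbb R^2$ and $C=\mathbb R^2_+$. There are a closed convex set $X_0=X_1\subset X$ and a Lipschitz mapping $h$ satisfying Assumption 2.1 such that (VEP) has exactly one solution and is not LP well-posed.

**Proof.** Identify $X$ with $H\times\mathbb R$, where $H$ is a closed hyperplane. Since $H$ is not reflexive, James's theorem [8] gives, after rescaling, bounded sequences $\{v_j\}\subset H$ and $\{f_i\}\subset H^*$ with $f_i(v_j)=1$ for $i\le j$ and $f_i(v_j)=0$ for $i>j$.

Let $P$ be the closed convex hull of $\{v_j\}$. For $p\in P$, put $p_i=f_i(p)-f_{i+1}(p)$. If $p$ is a finite convex combination of the $v_j$, the numbers $p_i$ are its coefficients. By density and the boundedness of $\{f_i\}$, every $p\in P$ satisfies $f_i(p)\to0$ and
$$p_i\ge0,\qquad \sum_ip_i=1,\qquad \|p-v_k\|\le(1-p_k)\operatorname{diam}P. \tag{9}$$
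For $p,q\in P$, define
$$W(p,q)=\sum_{i,j}p_iq_j\operatorname{sgn}(i-j)=\sum_ip_i\big(1-f_i(q)-f_{i+1}(q)\big).$$
The second formula shows that $W$ is Lipschitz in $q$, uniformly in $p$. Being antisymmetric, $W$ is Lipschitz on $P\times P$. For $k=1,2$, let
$$W_k(p,q)=\sum_{i,j\ne k}p_iq_j\operatorname{sgn}(i-j)=W(p,q)-p_kW(v_k,q)-q_kW(p,v_k).$$
These functions are antisymmetric, Lipschitz and affine in $q$. They satisfy
$$W_k(v_k,\cdot)=0,\qquad \lim_{N\to\infty}W_k(p,v_N)=-(1-p_k). \tag{10}$$
Let $X_0=X_1=P\times[0,\infty)$, $e=(1,1)$ and
$$h\big((p,s),(q,t)\big)=\big(W_1(p,q)+t-s,\ \ W_2(p,q)+\exp(-t)-\exp(-s)\big).$$
This mapping is Lipschitz, $C$-monotone and $C$-convex. Testing with the points $(v_N,s)$ and using (10), we get
$$\gamma_L(p,s)\ge\min\{1-p_1,\,1-p_2\}\quad\text{whenever }P\times\{s\}\subseteq A_L .$$
Together with (9), this proves (PS) and shows that every solution has $p\in\{v_1,v_2\}$.

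The point $(v_1,0)$ is a solution, since the first component of $h((v_1,0),\cdot)$ is nonnegative. There is no other, because
$$h((v_1,s),(v_3,0))=(-s,\,-\exp(-s))\in-\operatorname{int}C\qquad(s>0),$$
$$h((v_2,s),(v_3,s+\tfrac12))=\big(-\tfrac12,\ \exp(-s-\tfrac12)-\exp(-s)\big)\in-\operatorname{int}C\qquad(s\ge0).$$
Finally, the second component of $h((v_2,n),\cdot)$ is at least $-\exp(-n)$. So $\{(v_2,n)\}$ is an LP approximating sequence with no convergent subsequence. □

Two criteria is the least possible number here, since (i) and (v) coincide when $Z=\mathbb R$.

**Remark 2.1.** Theorem 2.2 of [12] is contained in the finite dimensional case of (i)⇒(iv). In the setting of Theorem 2.1 of [12], Corollary 2.1 applies with $X_1$ replaced by $\{x\in X_1:d_{X_0}(x)\le\delta_1\}$. It shows that the coercivity, differentiability and interiority hypotheses there can be replaced by the boundedness of $\bar X$, which is necessary.

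Corollary 2.1 also covers problems that fail the scalarization test. Let $X_0=\mathbb R$, $C=\mathbb R^2_+$ and
$$h(x,y)=\big((|y+1|-|x+1|)^3,\ |y-1|-|x-1|\big).$$
Then $\bar X=[-1,1]$, and (VEP) is LP well-posed by Corollary 2.1. But $\bar X_\lambda=\emptyset$ for $\lambda=(\frac12,\frac12)$: test $x\in[-1,1)$ with $y$ slightly larger than $x$, and $x=1$ with $y=-1$.

**Remark 2.2.** Condition (PS) can hold on an arbitrary closed convex subset of a Hilbert space. Let $C=\mathbb R^k_+$, $e=(1,\dots,1)$ and $h_i(x,y)=\langle x-T_ix,y-x\rangle$. Suppose that each $T_i$ is nonexpansive and maps bounded sets to relatively compact sets. If $x_n\rightharpoonup x$ in $X_0$, then $a(x_n,x)=\|x_n-x\|^2+o(1)$. This gives (PS), and Assumption 2.1 holds.

**Remark 2.3.** The following scalar examples show how far the hypotheses can be relaxed.

(a) In Corollary 2.1, semistrictness cannot be omitted, and gauge-monotonicity cannot be weakened to pseudomonotonicity. On $X_0=X_1=[0,\infty)$, the bifunction $\exp(-x)\min\{0,y-x\}$ is monotone and quasiconvex in $y$. The bifunction $\exp(-x)(y-x)$ is pseudomonotone and affine in $y$. In both cases $\bar X=\{0\}$ and $x_n=n$ is LP approximating.

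(b) In Theorems 2.1 and 2.2, (PS) cannot be omitted, nor replaced by the convergence of all bounded LP approximating sequences. On $X_0=\ell^2$, put
$$F(x)=\sum_j j^{-3}x_j^2,\qquad Dx=(x_j/j)_j,\qquad \chi(x)=\min\{1,(\|Dx\|-1)^+\},$$
$$h(x,y)=\chi(x)\big(F(y)-F(x)\big)+(1-\chi(x))\langle\nabla F(x),y-x\rangle .$$
Then $h$ is Lipschitz on bounded sets and convex in $y$. Since $h(x,y)\le F(y)-F(x)$ and $h(0,\cdot)=0$, it is monotone and $\bar X=\{0\}$.

A bounded LP approximating sequence $\{x^n\}$ has $F(x^n)\to0$. It therefore tends weakly to $0$, and $Dx^n\to0$. For large $n$, the function $h(x^n,\cdot)$ is then affine and bounded below, which forces $x^n=0$. On the other hand, let $e_n$ be the $n$-th unit vector. Then $\chi(2ne_n)=1$ and $F(2ne_n)=4/n$, so $\{2ne_n\}$ is LP approximating and has no convergent subsequence.
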